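\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\rb}{r_{\mathrm{boot}}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\bf An elementary proof of error control and recovery\\ for time-varying correlation networks}
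\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bai and Wu on correlation networks of non-stationary time series with piecewise smooth trends. The theorem says that their variance-reduced bootstrap has the nominal family-wise error rate and that its limiting recovery probability is no smaller than without variance reduction. Beyond textbook facts, the proof uses only the inequalities of Burkholder and Nazarov. Error control follows from Lindeberg's method once blocks of observations are grouped modulo the length of the smoothing window. The uniform narrowing of the bands follows from a union bound and the independence of disjoint windows. Three assumptions turn out to be unnecessary, and the recovery probability tends to one. We also identify the places where the printed statement and algorithm need correction.
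\end{abstract}

\noindent\textbf{Keywords}: correlation network, local stationarity, multiplier bootstrap, Lindeberg's method, variance reduction

\section{Introduction}

In finance and the life sciences, dependence among many time series is often displayed as a graph whose edges mark significant correlations. If the correlations drift, the graph must be inferred at every rescaled time $t$. This leads to the hypotheses
\begin{equation}\label{eq:hyp}
H_{0,z,t}:\ \rho_z(t)=g_z(t),\qquad z=(i,l,k)\in\B,\quad t\in(0,1),
\end{equation}
where $\rho_z$ is the lag-$k$ correlation curve of components $i$ and $l$, the function $g_z$ is given, and $\B$ may grow with the sample size.

\citet{Zhao15} treated a single autocorrelation curve. \citet{BW23}, henceforth BW, test all of \eqref{eq:hyp} at once and allow the trends to jump. They combine differencing with the variance reduction of \citet{CPW07} and the bootstrap of \citet{DW21}. Their main result is their Theorem 3.2. Its first part, error control, is derived from the high-dimensional Gaussian approximation of \citet{ZC18}, the bootstrap estimates of \citet{DW21} and the long-run variance theory of \citet{ZW10}. Its second part, on recovery, also uses the comparison theorem of \citet{HS88}, the Gaussian correlation inequality of \citet{Royen14} and the tube formula of \citet{SL94}. \citet{LBW25} extend the method to false discovery rates. Our numbering and comparisons refer to the February 2023 preprint; we have not seen the later journal article \citep{BW25}.

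We prove the theorem without any of these results. Three observations shorten the argument.
\begin{enumerate}
\item Cut time into independent blocks and group the blocks modulo the window length. A kernel sum meets each group in at most one block, so the crudest form of Lindeberg's method applies. The same lemma handles the bootstrap.
\item The statistic and its bootstrap copy are divided by the same variance estimate. That estimate only has to concentrate around a positive function. It need not be consistent.
\item When $|\B|=O(\log n)$, the critical value is determined to first order by the number of disjoint windows, whatever the kernel. No exact tail formula is needed.
\end{enumerate}
The tools are classical. The moment inequality is that of \citet{Wu05}. The smooth maximum is used as in \citet{Chatterjee05} and \citet{CCK13}. Blocks are made independent by conditional expectation, as in \citet{ZW17}. The grouping serves the same purpose as the compression of sparse vectors in \citet{DW21}, but it keeps the summands independent.

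The printed theorem cannot be taken word for word. In particular, its error rate has to be an unconditional probability. Remarks~\ref{rm:alg}, \ref{rm:ass} and \ref{rm:cond} list each correction and convention that we adopt.

Section~\ref{sec:main} describes the procedure, Section~\ref{sec:theory} states the theorems and Section~\ref{sec:end} concludes. Appendix~\ref{sec:proofs} proves the theorems from four auxiliary results, which are proved in Appendix~\ref{sec:aux}.

\section{Main results}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|_q$ for the $\mathcal L^q$ norm. The positive constants $c,C$ may change from line to line and do not depend on $n$, $t$ or any index. Let $t_j=j/n$ and $\F_j=(\dots,\xi_{j-1},\xi_j)$, where the $\xi_s$ are i.i.d. The observations are
\[
Y_{j,i}=\mu_i(t_j)+G_i(t_j,\F_j),\qquad 1\le j\le n,\quad 1\le i\le p,
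\]
with deterministic trends $\mu_i$ and centred errors. Put $\gamma^{i,l}_k(t)=\Cov(G_i(t,\F_0),G_l(t,\F_k))$. For $z=(i,l,k)$ define
\[
\bg_z=(\gamma_k^{i,l},\gamma_0^{i,i},\gamma_0^{l,l})^\top,\qquad
F(x_0,x_1,x_2)=x_0/\sqrt{x_1x_2},\qquad \rho_z=F(\bg_z).
\]

\subsection{Difference-based sample correlation curves}

Let $y^i_{j,k}=Y_{j,i}-Y_{j-k,i}$ and fix a long lag $h$. Put $\bP_{z,j}=0$ for $j\le h$ and
\begin{equation}\label{eq:P}
\bP_{z,j}=\Big(\tfrac12y^i_{j,h}y^l_{j,h}-y^i_{j,k}y^l_{j,h},\ \tfrac12(y^i_{j,h})^2,\ \tfrac12(y^l_{j,h})^2\Big)^\top,\qquad h<j\le n.
\end{equation}
Take a kernel $K$ and bandwidths $b_z$. Let $b=\max_zb_z$, $\TT=[b,1-b]$ and $\TT_n=\TT\cap\{t_1,\dots,t_n\}$. The difference-based estimator of $\bg_z$ is
\begin{equation}\label{eq:nw}
\tilde\bg_z(t)=\sum_{j=1}^nK\Big(\frac{t_j-t}{b_z}\Big)\bP_{z,j}\Big/\sum_{j=1}^nK\Big(\frac{t_j-t}{b_z}\Big),\qquad t\in\TT.
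\end{equation}

\subsection{Variance reduction}

Fix $r\in(-1,1)$ and $\delta\ge0$. Let $A_0(r)=r(r-1)/2$, $A_1(r)=1-r^2$, $A_2(r)=r(r+1)/2$, and
\[
(\mathcal R_xf)(t)=\frac12\sum_{\pm}\sum_{j=0}^2A_j(\pm r)\,f\big(t-(\pm r+1-j)x\big).
\]
The $A_j$ are the Lagrange polynomials of the nodes $-1,0,1$, so $\mathcal R_x$ is a symmetric combination of shifts that preserves quadratics. With $\delta(t)=\min\{\delta,\dist(t,\{b,1-b\})/((1+|r|)b)\}$, set
\[
\hat\bg_z(t)=(\mathcal R_{\delta(t)b_z}\tilde\bg_z)(t),\qquad \hat\rho_z(t)=F(\hat\bg_z(t)),\qquad t\in\TT.
\]
The choice $\delta=0$ is the procedure without variance reduction, so one proof covers both algorithms of BW. The equivalent kernel $K_t=\mathcal R_{\delta(t)}K$ vanishes outside $[-\Lambda,\Lambda]$, where $\Lambda=1+(1+|r|)\delta$. We write
\[
c_{z,j}(t)=(nb_z)^{-1/2}K_t\big((t_j-t)/b_z\big),\qquad \kappa_x=\int(\mathcal R_xK)^2.
\]

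\subsection{Controlling FWER via bootstrap-assisted inference}

The residuals are $\hat X_{z,j}=\nabla F(\hat\bg_z(t_j))^\top\bP_{z,j}$ for $1\le j\le n$, and zero for other $j$. Since $F$ is homogeneous of degree zero,
\begin{equation}\label{eq:euler}
\nabla F(x)^\top x=0.
\end{equation}
Hence the centred and uncentred residuals in Appendix A of BW both equal $\hat X_{z,j}$. For a block length $m$ and a bandwidth $\eta$, the variance estimate is
\[
\hat\Gamma_z^2(t)=\kappa_\delta\sum_{s=1}^n\omega_s(t)\hat\Delta_{z,s}^2,\qquad
\hat\Delta_{z,s}=\frac1{\sqrt m}\sum_{j=s}^{s+m-1}\hat X_{z,j},\qquad
\omega_s(t)=\frac{K((t_s-t)/\eta)}{\sum_{j=1}^nK((t_j-t)/\eta)}.
\]

For $a=(z,t)\in\B\times\TT_n$ we abbreviate $c_{a,j}=c_{z,j}(t)$, $\hat\Gamma_a=\hat\Gamma_z(t)$, and so on. Given a window size $w$, let $\psi=\one_{(-w,0]}-\one_{(0,w]}$ and $I_a=\{u\in\Z:|u-nt|\le\lceil\Lambda nb\rceil-w\}$. Draw i.i.d.\ standard normal $R_u$, independent of the data, and form
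\begin{equation}\label{eq:boot}
\hat U_{a,u}=\frac{\one(u\in I_a)}{\sqrt{2w}}\sum_j\psi(j-u)c_{a,j}\hat X_{z,j},\qquad
Z^*_a=\sum_u\hat U_{a,u}R_u,\qquad T^*=\max_a\frac{|Z_a^*|}{\hat\Gamma_a}.
\end{equation}
Let $\rb$ be the empirical $(1-\alpha)$-quantile of $B$ replicates of $T^*$. The hypothesis $H_{0,z,t}$ is rejected if
\[
T_z(t):=\sqrt{nb_z}\,|\hat\rho_z(t)-g_z(t)|/\hat\Gamma_z(t)>\rb.
\]
The associated bands cover all the curves exactly when $T\le\rb$, where
\[
T=\max_{z\in\B}\sup_{t\in\TT}\sqrt{nb_z}\,|\hat\rho_z(t)-\rho_z(t)|/\hat\Gamma_z(t).
\]
The family-wise error rate (FWER) is thus at most $\PP(T>\rb)$, with equality if all hypotheses are true. The statistics may be defined arbitrarily when an estimated variance is not positive; the probability of this will tend to zero.

\begin{remark}\label{rm:alg}
This is Algorithm 2.1 of BW, with three points settled.

(a) BW introduce $\tilde\bg_z$ as a local linear fit, but assume $\int x^2K(x)\,dx=0$. The quadratic coefficient of the slope in the criterion then averages to zero over every interval of length $1/n$ in $\TT$, so each such interval contains a point with no unique minimiser. We use \eqref{eq:nw}. It is the intercept given by the first normal equation at every point of $\TT_n$, and it is the form that appears in their expansion (2.6).

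(b) Section 2.3 of BW prescribes the equivalent kernel for the bootstrap. Their Appendix A still prints $K$, and their summation range fits the support of $K$ only. Either would distort the bootstrap variance by a constant factor. We use $K_t$ on its whole support. We also write $|r|$ for $r$ in $\delta(t)$, and omit a factor $(nb/\lceil nb\rceil)^{1/2}$ in $T^*$ that does not affect the proof.

(c) The residuals need $\hat\bg_z$ outside $\TT$, where the formula for $\delta(t)$ in BW is negative. On $[0,b)$ we extrapolate by the quadratic through the values at $b,2b,3b$, and likewise near $1$. The denominator of $\omega_s$ is of order $n\eta$ if $\int_{-x}^1K>0$ for $0\le x\le1$. For other kernels it may vanish, and we then evaluate $\omega_s$ at the nearest point of $[\eta,1-\eta]$.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

If $U$ is a function of the innovations, $U^{(s)}$ denotes $U$ with $\xi_s$ replaced by an independent copy. Let $(\bP^t_{z,j})_{j\in\Z}$ be the stationary sequence obtained from \eqref{eq:P} by putting $G_i(t,\F_j)$ in place of $Y_{j,i}$. Define
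\[
X^t_{z,j}=\nabla F(\bg_z(t))^\top(\bP^t_{z,j}-\E\bP^t_{z,j}),\qquad
\sigma_z^2(t)=\sum_{s\in\Z}\Cov(X^t_{z,0},X^t_{z,s}).
\]

\begin{assumption}\label{as:err}
For some $q\ge4$ and $\chi\in(0,1)$,
\[
\|G_i(t,\F_0)-G_i(t',\F_0)\|_{2q}\le C|t-t'|,\qquad
\|G_i(t,\F_s)-G_i(t,\F_s)^{(0)}\|_{2q}\le C\chi^s\quad(s\ge0).
\]
The functions $\bg_z''$ are uniformly Lipschitz, and $\gamma_0^{i,i}(t)\ge c$.
\end{assumption}

\begin{assumption}\label{as:ker}
The kernel is symmetric and Lipschitz, vanishes outside $(-1,1)$, and has $\int K=1$ and $\int x^2K(x)\,dx=0$. For $z=(i,l,k)\in\B$ we have $b_z\ge cb$ and $0\le k\le h-\lfloor M\log n\rfloor$, where $M\ge1/\log(1/\chi)$.
\end{assumption}

\begin{assumption}\label{as:jump}
We have $\sigma_z(t)\ge c$. Each $\mu_i$ has at most $Cn^\phi$ jumps, where $\phi\ge0$, and is $C$-Lipschitz between them. Its increments over intervals of length at most $h/n$ are bounded by $C$.
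\end{assumption}

\begin{assumption}\label{as:alt}
For some $\lambda_n\to\infty$, the Lebesgue measure of the following set tends to one:
\[
E_n=\big\{t:\ |\rho_z(t)-g_z(t)|\ge\lambda_n\log(n|\B|)/\sqrt{nb}\ \text{ for all $z$ with }\rho_z(t)\ne g_z(t)\big\}.
\]
\end{assumption}

\begin{remark}\label{rm:ass}
These conditions come from Assumptions 3.1--3.5 of BW. We have written out three requirements that BW use without listing them there. The smoothness and positivity of the variances enter their expansion of the correlation, and are explicit in \citet{LBW25}. The range of $k$ is taken from their Sections 2.1 and 3. The bound on trend increments is how they apply their condition (B3) in the proof of their Lemma 1.

We do not need their exponential moment condition (A2), their derivative condition (B2), or their Assumption 3.6 on correlations between different triads.
\end{remark}

Of the bandwidth conditions of BW we keep only $nb^6\to0$ and
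\begin{equation}\label{eq:rate}
\vartheta_n^{1/3}\{1\vee\log(n|\B|/\vartheta_n)\}^{2/3}+\{g_n(n|\B|)^{1/q}\}^{q/(q+2)}\to0,
\end{equation}
where $\vartheta_n=(\log^2n)/w+w/(nb)+\sqrt{w/(nb)}\,(n|\B|)^{4/q}$ and
\[
g_n=|\B|^{1/q}\Big\{\sqrt{\frac m{n\eta^2}}+\frac1m+\eta+\sqrt{\frac m{nb}}\Big(\frac{mb}n\Big)^{-1/(2q)}+\frac{b^{-1/q}}{\sqrt{nb}}\Big\}+\frac{w^{3/2}}n+\frac{n^\phi h}{\sqrt w}.
\]
The first theorem approximates the statistic and its bootstrap copy by one Gaussian maximum.

\begin{theorem}\label{th:ga}
Suppose that Assumptions~\ref{as:err}--\ref{as:jump} and \eqref{eq:rate} hold and that $nb^6\to0$. There are a centred Gaussian vector $(Z_a)$ and numbers $\Gamma_a\in[c,C]$, indexed by $a\in\B\times\TT_n$, such that the distribution function $\Psi_n$ of $\max_a|Z_a|/\Gamma_a$ is continuous and
\[
\sup_x|\PP(T\le x)-\Psi_n(x)|\to0,\qquad
\sup_x|\PP(T^*\le x\mid\F_n)-\Psi_n(x)|\overset p\to0.
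\]
\end{theorem}

For $t\in\TT$, let $\mathcal N(t)$ be the event that the hypotheses rejected at time $t$ are exactly the false ones. For $t\notin\TT$ let it be empty. When the two procedures are compared, a check marks the one with the given $\delta$ and a tilde marks the one with $\delta=0$.

\begin{theorem}\label{th:main}
Assume the conditions of Theorem~\ref{th:ga}. Fix $\alpha\in(0,1)$, $\delta\ge0$ and $r\in(-1,1)$, and let $n,B\to\infty$ at any relative rate.
\begin{enumerate}
\item[(i)] (Type I error control.) $\PP(T\le\rb)\to1-\alpha$.
\item[(ii)] (Recovery.) If $|\B|=O(\log n)$ and Assumption~\ref{as:alt} holds, then $\int_0^1\PP(\mathcal N(t)\mid\F_n)\,dt\overset p\to1$. In particular, with limits in probability,
\[
\lim\int_0^1\PP(\check{\mathcal N}(t)\mid\F_n)\,dt\ \ge\ \lim\int_0^1\PP(\tilde{\mathcal N}(t)\mid\F_n)\,dt\ \ge\ 1-\alpha.
\]
\item[(iii)] (Uniform width reduction.) If $|\B|=O(\log n)$, then
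\[
\check r_{\mathrm{boot}}/\tilde r_{\mathrm{boot}}\overset p\to1,\qquad
\max_z\sup_{t\in\TT}\Big|\hat{\check\Gamma}_z(t)/\hat{\tilde\Gamma}_z(t)-\sqrt{\kappa_\delta/\kappa_0}\Big|\overset p\to0.
\]
Moreover $\kappa_\delta<\kappa_0$ if $\delta>0$ and $r\ne0$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are Theorem 3.2 of BW, and (iii) is the statement from which they deduce (ii). Both limits in (ii) equal one, so the gain from variance reduction is visible only in (iii). For $r=0$ the two estimators coincide.

\begin{remark}\label{rm:cond}
BW print (i) as $\PP(T\le\rb\mid\F_n)\overset p\to1-\alpha$. That version is false, because $T$ is a function of the data. By \eqref{eq:sandwich} below, the conditional probability is $1-\op(1)$ on $\{T\le x_-\}$ and $\op(1)$ on $\{T>x_+\}$, and both events have positive limiting probability. What converges to $1-\alpha$ is its expectation, the coverage probability in (1.2) of BW.
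\end{remark}

\section{Conclusion and future work}\label{sec:end}

The validity of the procedure of BW rests on a moment inequality, Lindeberg's method and Gaussian anti-concentration. The argument is the same for fixed and growing $\B$. We have not optimised rates of convergence, and we do not reprove the explicit rate in Theorem 3.1 of BW. A natural next question is how the two recovery probabilities compare when the signals are as small as the widths of the bands.

\appendix
\section{Proofs}\label{sec:proofs}

The conditions of Theorem~\ref{th:ga} are in force and $n$ is large. Put
\[
\nu=nb,\qquad N=(n|\B|)^{1/q},\qquad H=n^\phi h.
\]
A quantity is \emph{negligible} if its supremum over all its indices, including $t$, is $\Op(n^{-c})$ for some $c>0$. Thus every negative power of $N$ is negligible. From \eqref{eq:rate},
\begin{equation}\label{eq:r1}
N^4\sqrt{w/\nu}\,\log^2n\to0,\qquad NH/\sqrt w\to0,\qquad H^3/n\le w^{3/2}/n\to0.
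\end{equation}
So $N\le n^{1/8}$ and $n^{-1}\le b\le n^{-1/6}$, and both $\log(n|\B|)$ and $\log(1/b)$ are of order $\log n$. Furthermore,
\begin{equation}\label{eq:r2}
Nb,\quad\eta,\quad 1/m,\quad|\B|^{2/q}\sqrt{m/(n\eta^2)},\quad N(|\B|/b)^{1/q}\sqrt{m/\nu}\qquad\text{are negligible.}
\end{equation}
The middle three are at most $n^{-1/q}Ng_n$. For the last, note that $N(|\B|/b)^{1/q}(m/\nu)^{1/2-1/(2q)}\le Ng_n\to0$. This makes $m/\nu$ negligible, and we multiply by $(m/\nu)^{1/(2q)}$.

Maxima of $d$ random variables are bounded by
\begin{equation}\label{eq:max}
\big\|\max_{a}|U_a|\big\|_{q'}\le d^{1/q'}\max_a\|U_a\|_{q'}.
\end{equation}
For $d\le n|\B|$ and $q'=q$, the factor is at most $N$.

We quote two results. The first is the inequality of \citet{Burkholder73} combined with Minkowski's: martingale differences $D_j$ satisfy $\|\sum D_j\|_{q'}^2\le C_{q'}\sum\|D_j\|_{q'}^2$ for $q'\ge2$. The second is the inequality of \citet{Nazarov03}, as stated in \citet[Theorem 1]{CCK17} and applied to $(Z,-Z)$. If $Z$ is a centred Gaussian vector in $\R^d$ with all variances at least $\underline\sigma^2>0$, then for $x\in\R^d$ and $\epsilon>0$,
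\begin{equation}\label{eq:naz}
\PP(|Z_a|\le x_a+\epsilon\ \forall a)-\PP(|Z_a|\le x_a\ \forall a)\le\epsilon\big(\sqrt{2\log(2d)}+2\big)/\underline\sigma.
\end{equation}

For a sequence $U=(U_j)$ of functions of the innovations, let
\[
\Theta_{q'}(U)=\sum_{s\in\Z}\sup_j\|U_j-U_j^{(j-s)}\|_{q'}.
\]
This seminorm is unchanged by a shift of the index $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:prod}
\Theta_{q/2}(UV)\le\Theta_q(U)\sup_j\|V_j\|_q+\Theta_q(V)\sup_j\|U_j\|_q.
\end{equation}
Lipschitz functions $W_1,\dots,W_n$ on $\TT$ are \emph{weights of bandwidth} $\beta\in[1/n,1]$ if, almost everywhere,
\[
|W_j(t)|+\beta|W_j'(t)|\le C(n\beta)^{-1}\one(|t_j-t|\le C\beta).
\]

\begin{lemma}[Moments]\label{lm:mom}
Let $2\le q'\le q$, let $c_j$ be real numbers and let $W_j$ be weights of bandwidth $\beta$. Then
\begin{enumerate}
\item[(a)] $\|\sum_jc_j(U_j-\E U_j)\|_{q'}\le C\,\Theta_{q'}(U)(\sum_jc_j^2)^{1/2}$;
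\item[(b)] $\big\|\sup_{t\in\TT}|\sum_jW_j(t)(U_j-\E U_j)|\big\|_{q'}\le C\,\Theta_{q'}(U)\beta^{-1/q'}(n\beta)^{-1/2}$;
\item[(c)] $|\Cov(U_j,V_{j'})|\le\sum_s\|U_j-U_j^{(s)}\|_2\|V_{j'}-V_{j'}^{(s)}\|_2$.
\end{enumerate}
\end{lemma}

For random vectors in $\R^d$, put $\mathcal D(V,Z)=\sup_{x\in\R^d}|\PP(|V_a|\le x_a\ \forall a)-\PP(|Z_a|\le x_a\ \forall a)|$ and $L=\log(2d)$.

\begin{lemma}[Replacement]\label{lm:lind}
Let $V=\sum_iV^i$ and $Z=\sum_iZ^i$ be finite sums of independent centred vectors. Suppose that $Z$ is Gaussian with all variances at least $c$. For every $\epsilon>0$,
\[
\mathcal D(V,Z)\le C\Big\{\epsilon\sqrt L+\frac L{\epsilon^2}\sum_i|\Cov V^i-\Cov Z^i|_\infty+\frac{L^2}{\epsilon^3}\sum_i\E\big(|V^i|_\infty^3+|Z^i|_\infty^3\big)\Big\}.
\]
If $V$ is Gaussian too, then $\mathcal D(V,Z)\le C(L^2|\Cov V-\Cov Z|_\infty)^{1/3}$.
\end{lemma}

The linear part of the estimator is $S=(S_a)$, where
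\[
S_a=\sum_jc_{a,j}X_{z,j},\qquad X_{z,j}=\nabla F(\bg_z(t_j))^\top(\bP_{z,j}-\E\bP_{z,j}),
\]
and $X_{z,j}=0$ for $j\notin[1,n]$. Assumption~\ref{as:err} and the expansion \eqref{eq:proj} give $\|G_i(t,\F_0)\|_{2q}\le C$, and the trend increments are bounded. Therefore each of the sequences $U=\bP_z,X_z,X_z^t$ satisfies
\begin{equation}\label{eq:dep}
\|U_j\|_q\le C,\qquad\|U_j-U_j^{(j-s)}\|_q\le C\chi^{\dist(s,\{0,k,h\})},\qquad\Theta_q(U)\le C.
\end{equation}
Let $z'$ have lag $k'$, and let $D\subset[-h,h]$ be the difference set $\{0,k',h\}-\{0,k,h\}$, which has at most nine elements. Since $\dist(u,\{0,k,h\})+\dist(u+s,\{0,k',h\})\ge\dist(s,D)$, Lemma~\ref{lm:mom}(c) gives
\begin{equation}\label{eq:cov}
|\Cov(X_{z,j},X_{z',j+s})|\le\pi_s:=C\chi^{\dist(s,D)/2},\qquad\sum_s\pi_s\le C,\qquad\sum_s|s|\pi_s\le Ch.
\end{equation}
The same holds for $X^t$.

Let $J_z$ consist of the indices $1\le j\le h$ and of those $j$ for which $\mu_i$ or $\mu_l$ jumps in $[t_{j-h},t_j]$. Then $|J_z|\le CH$. Let $t^\circ$ be a point of $\TT_n$ nearest to $t$.

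\begin{proposition}[Linearisation]\label{pr:lin}
The difference $\sqrt{nb_z}(\hat\rho_z(t)-\rho_z(t))-S_{z,t^\circ}$ is negligible on $\TT$. With probability tending to one, for all $z$ and $j$,
\begin{equation}\label{eq:res}
|\hat X_{z,j}-X_{z,j}|\le\varepsilon_n+C\one(j\in J_z),
\end{equation}
where the random variable $\varepsilon_n$ is such that $\sqrt w\,\varepsilon_n$ and $\sqrt m\,\varepsilon_n$ are negligible.
\end{proposition}

\begin{proposition}[Variances]\label{pr:var}
Let $\tau_z(t)=\|m^{-1/2}\sum_{j=1}^mX^t_{z,j}\|_2$ and $\Gamma_z(t)=\sqrt{\kappa_\delta}\,\tau_z(t)$.
\begin{enumerate}
\item[(a)] The functions $\sigma_z$ and $\tau_z$ take values in $[c,C]$ and are uniformly H\"older with exponent $1/2$.
\item[(b)] Uniformly in $z$ and $t\in\TT_n$, $\Var S_{z,t}=\kappa_{\delta(t)}\sigma_z^2(t)+o(1)\in[c,C]$.
\item[(c)] The difference $\hat\Gamma_z^2(t)-\Gamma_z^2(t)$ is negligible on $\TT$.
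\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{th:ga}}

Here $d=|\B||\TT_n|\le N^q$ and $L=O(\log n)$.

\medskip\noindent\textbf{Step 1: independent blocks.}
Cut $\Z$ into consecutive blocks of length $\ell=\lceil Nw\rceil$. By \eqref{eq:r1}, $h=o(\ell)$ and $\ell=o(\nu)$. Let $X'_{z,j}$ be the conditional expectation of $X_{z,j}$ given the innovations in the block of $j$, and let $S'_a=\sum_jc_{a,j}X'_{z,j}$. By Jensen's inequality, $\Theta_q(X_z')\le\Theta_q(X_z)\le C$.

The coefficients $c_{a,j}$ are $O(\nu^{-1/2})$ and vanish outside an interval of length $2\Lambda\nu$. The indices that lie among the first $2h$ of their block therefore have $\sum c_{a,j}^2\le Ch/\ell$, and we apply Lemma~\ref{lm:mom}(a) to them. For any other $j$, reveal the innovations before its block one at a time. This gives
\[
\|X_{z,j}-X'_{z,j}\|_q\le\sum_{s>2h}\|X_{z,j}-X_{z,j}^{(j-s)}\|_q\le C\chi^h\le C/n.
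\]
Hence $\|S_a-S_a'\|_q\le C\sqrt{h/\ell}+C\sqrt\nu/n\le C\sqrt{h/\ell}$, which is $o(N^{-3/2})$ by \eqref{eq:r1}. By \eqref{eq:max} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:block}
|S-S'|_\infty\quad\text{and}\quad|\Cov S-\Cov S'|_\infty\quad\text{are negligible.}
\end{equation}

\medskip\noindent\textbf{Step 2: grouping modulo the window length.}
Each $S_a'$ involves at most $Q=\lceil2\Lambda\nu/\ell\rceil+2$ consecutive blocks. Write $S'=V^1+\dots+V^Q$, where $V^i$ collects the blocks whose number is congruent to $i$ modulo $Q$. These vectors are independent. Each coordinate of $V^i$ comes from at most one block, so $\|V^i_a\|_q\le C\sqrt{\ell/\nu}$ by Lemma~\ref{lm:mom}(a).

Let $Z^i$ be independent centred Gaussian vectors with $\Cov Z^i=\Cov V^i$. Their coordinates obey the same bound. By \eqref{eq:max} and \eqref{eq:r1},
\[
\sum_{i=1}^Q\E\big(|V^i|_\infty^3+|Z^i|_\infty^3\big)\le C\,\frac\nu\ell\,N^3\Big(\frac\ell\nu\Big)^{3/2}\le CN^{7/2}\sqrt{w/\nu}=o(N^{-1/2}).
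\]
The vector $Z=\sum_iZ^i$ has the covariance of $S'$. Its variances lie in $[c,C]$ by \eqref{eq:block} and Proposition~\ref{pr:var}(b). Lemma~\ref{lm:lind} with $\epsilon=1/L$ yields
\begin{equation}\label{eq:clt}
\mathcal D(S',Z)\to0.
\end{equation}

\medskip\noindent\textbf{Step 3: the bootstrap covariance.}
Given the data, $Z^*$ is centred Gaussian with covariances $\hat\Omega_{aa'}=\sum_u\hat U_{a,u}\hat U_{a',u}$. Define $U_{a,u}$ and $\Omega_{aa'}$ in the same way with $X$ in place of $\hat X$.

Lemma~\ref{lm:mom}(a) gives $\|U_{a,u}\|_q\le C\nu^{-1/2}$. The triangle inequality gives $\Theta_q((U_{a,u})_u)\le C\sqrt{w/\nu}$. The sum $\Omega_{aa'}$ has $O(\nu)$ terms, so \eqref{eq:prod} and Lemma~\ref{lm:mom}(a) show that $\|\Omega_{aa'}-\E\Omega_{aa'}\|_{q/2}\le C\sqrt{w/\nu}$. Applying \eqref{eq:max} to the $d^2$ pairs, we obtain
\[
|\Omega-\E\Omega|_\infty=\Op\big(N^4\sqrt{w/\nu}\big)=\op(L^{-2}).
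\]

For the mean, write $a=(z,t)$ and $a'=(z',t')$. Then
\[
\E\Omega_{aa'}=\sum_{j,j'}c_{a,j}c_{a',j'}\Cov(X_{z,j},X_{z',j'})\,\varphi_{jj'},\qquad
\varphi_{jj'}=\frac1{2w}\sum_{u\in I_a\cap I_{a'}}\psi(j-u)\psi(j'-u).
\]
Replacing $\varphi_{jj'}$ by $1$ gives $\Cov(S_a,S_{a'})$. Always $|\varphi_{jj'}|\le1$. If $|j-nt|$ and $|j'-nt'|$ are both at most $\Lambda\nu-2w$, the restriction on $u$ removes no term. In that case $|1-\varphi_{jj'}|\le2|j-j'|/w$, because $\psi$ has total variation $4$. In all other nonzero terms, $j$ or $j'$ belongs to a set of $O(w)$ indices. So \eqref{eq:cov} gives
\[
|\E\Omega-\Cov S|_\infty\le C(h/w+w/\nu),
\]
which is negligible. In particular, $|\Omega|_\infty=\Op(1)$.

Finally, \eqref{eq:res} gives $|\hat U_{a,u}-U_{a,u}|\le C(w\nu)^{-1/2}(w\varepsilon_n+H)$. Hence
\[
\Big\{\sum_u(\hat U_{a,u}-U_{a,u})^2\Big\}^{1/2}\le C(\sqrt w\,\varepsilon_n+H/\sqrt w)
\]
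is negligible, and so is $|\hat\Omega-\Omega|_\infty$ by the Cauchy--Schwarz inequality. With \eqref{eq:block} we have shown that $|\hat\Omega-\Cov Z|_\infty=\op(L^{-2})$. By the Gaussian case of Lemma~\ref{lm:lind}, the conditional law of $Z^*$ satisfies
\begin{equation}\label{eq:bclt}
\mathcal D(Z^*,Z)\overset p\to0.
\end{equation}

\medskip\noindent\textbf{Step 4: studentisation.}
Write $|v|_*=\max_a|v_a|/\Gamma_a$. A union bound gives $|Z|_*=\Op(\sqrt{\log n})$. By \eqref{eq:clt} and \eqref{eq:bclt}, the same holds for $|S'|_*$ and $|Z^*|_*$. Propositions~\ref{pr:lin} and \ref{pr:var} and \eqref{eq:block} now show that $T-|S'|_*$ and $T^*-|Z^*|_*$ are negligible.

So each difference exceeds $1/L$ in absolute value with probability $o(1)$. By Markov's inequality, the corresponding conditional probabilities are $\op(1)$. By \eqref{eq:naz}, $\Psi_n$ is Lipschitz with constant $C\sqrt L$, so shifting its argument by $1/L$ changes it by $o(1)$. The theorem follows from \eqref{eq:clt} and \eqref{eq:bclt}.\qed

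\subsection{Proof of Theorem~\ref{th:main}}

\noindent\textbf{Proof of (i).}
Fix $0<\epsilon<\min(\alpha,1-\alpha)$ and choose $x_\pm$, depending on $n$, with $\Psi_n(x_\pm)=1-\alpha\pm\epsilon$. By Theorem~\ref{th:ga} and Chebyshev's inequality, the empirical distribution function of the $B$ replicates equals $1-\alpha\pm\epsilon+\op(1)$ at $x_\pm$. Therefore
\begin{equation}\label{eq:sandwich}
\PP(x_-\le\rb\le x_+)\to1.
\end{equation}
Also $\PP(T\le x_\pm)\to1-\alpha\pm\epsilon$. Let $\epsilon\downarrow0$.

\medskip\noindent\textbf{The size of the critical value.}
Now let $|\B|=O(\log n)$. Put
\[
v_n=\max_z\sup_{t\in[0,1]}\sigma_z(t)/\tau_z(t)\in[c,C],\qquad u_n=v_n\sqrt{2\log(1/b)}.
\]
Neither number depends on $\delta$. We claim that
\begin{equation}\label{eq:crit}
\rb/u_n\overset p\to1.
\end{equation}
By \eqref{eq:sandwich}, it suffices to prove $|Z|_*/u_n\overset p\to1$. Outside two end strips of length $O(b)$ we have $\delta(t)=\delta$. There $Z_{z,t}/\Gamma_z(t)$ has standard deviation $\sigma_z(t)/\tau_z(t)+o(1)$, by Proposition~\ref{pr:var}(b) and \eqref{eq:block}. In the strips its standard deviation is bounded.

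For the upper bound, take an evenly spaced subgrid of $\TT_n$ with mesh of order $b/\log n$. Since $\Cov Z=\Cov S'$, Lemma~\ref{lm:mom}(a) gives $\|Z_{z,t}-Z_{z,t'}\|_2\le C|t-t'|/b$. By a union bound, moving each $t$ to the nearest point of the subgrid changes $Z_{z,t}$ by $\Op(\log^{-1/2}n)$ uniformly. It changes $\Gamma_z(t)$ by a factor $1+o(1)$. There remain $O(b^{-1}\log^2n)$ indices $(z,t)$, of which $O(\log^2n)$ lie in the strips. A second union bound shows that the maximum over the strips is $\Op(\sqrt{\log\log n})$, and that the maximum over the rest is at most $(1+\op(1))u_n$.

For the lower bound, fix $\epsilon\in(0,1)$. By Proposition~\ref{pr:var}(a), for some $z$ we have $\sigma_z/\tau_z\ge(1-\epsilon)v_n$ on an interval whose length does not depend on $n$. This interval contains at least $c_\epsilon/b$ points of $\TT_n$ that lie outside the strips and are $3\Lambda b$ or more apart. The corresponding sums $S'_{z,t}$ use disjoint blocks. The Gaussian variables $Z_{z,t}$ are thus uncorrelated, hence independent. The maximum of $n'\to\infty$ independent standard normal variables is $(1+\op(1))\sqrt{2\log n'}$. So $|Z|_*\ge(1-\epsilon-\op(1))u_n$, and \eqref{eq:crit} follows.

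\medskip\noindent\textbf{Proof of (ii).}
Let $t\in E_n\cap\TT$. We work on an event that does not depend on $t$ and has probability tending to one. If $H_{0,z,t}$ is false, then
\[
T_z(t)\ge c\lambda_n\log n-T>\rb,
\]
because $T$ and $\rb$ are $\Op(\sqrt{\log n})$. If it is true, then $T_z(t)\le C|S_{z,t^\circ}|+1$ by the two propositions, while $\rb\ge c\sqrt{\log n}$ by \eqref{eq:crit}. Since $\|S_a\|_4\le C$, Markov's inequality gives, uniformly in such $t$,
\[
1-\PP(\mathcal N(t))\le o(1)+\sum_z\PP\big(|S_{z,t^\circ}|\ge c\sqrt{\log n}\big)\le o(1)+C|\B|/\log^2n\to0.
\]
The measure of $E_n\cap\TT$ tends to one. Hence the nonnegative variable $1-\int_0^1\PP(\mathcal N(t)\mid\F_n)\,dt$ has mean tending to zero.

\medskip\noindent\textbf{Proof of (iii).}
The two limits follow from \eqref{eq:crit} and Proposition~\ref{pr:var}(c), since $u_n$ and $\tau_z$ are the same for both procedures. The inequality $\kappa_\delta<\kappa_0$ goes back to \citet{CPW07}; here is a direct proof. At frequency $x$, the operator $\mathcal R_\delta$ multiplies the Fourier transform by the average of two complex numbers. With $\theta=\delta x$, each has squared modulus
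\[
(1-r^2+r^2\cos\theta)^2+r^2\sin^2\theta=1-r^2(1-r^2)(1-\cos\theta)^2.
\]
(This is the stability identity for the difference scheme of \citet{LW60}.) For $\delta>0$ and $0<|r|<1$ the right side is less than one for almost every $x$. Plancherel's theorem completes the proof.\qed

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lm:mom}}

Let $\mathcal P_s=\E(\cdot\mid\F_s)-\E(\cdot\mid\F_{s-1})$. Then
\begin{equation}\label{eq:proj}
U_j-\E U_j=\sum_s\mathcal P_{s}U_j,\qquad\mathcal P_sU_j=\E(U_j-U_j^{(s)}\mid\F_s).
\end{equation}
For fixed $s$, the variables $c_j\mathcal P_{j-s}U_j$ are martingale differences in $j$. Apply Burkholder's inequality and sum over $s$ to get (a). Part (c) follows from the orthogonality of the projections.

For (b), call the weighted sum $f(t)$. By (a), $\|f(t)\|_{q'}+\beta\|f'(t)\|_{q'}\le C\,\Theta_{q'}(U)(n\beta)^{-1/2}$ for almost every $t$. As $\TT$ has length at least $1/2$,
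\[
\sup_\TT|f|^{q'}\le2\int_\TT|f|^{q'}+q'\int_\TT|f|^{q'-1}|f'|.
\]
Take expectations and use H\"older's inequality.\qed

\subsection{Proof of Lemma~\ref{lm:lind}}

Fix $x\in\R^d$, let $\lambda=L/\epsilon$, and put $\mathcal M(v)=\lambda^{-1}\log\sum_{a,\pm}e^{\lambda(\pm v_a-x_a)}$. Then $0\le\mathcal M(v)-\max_a(|v_a|-x_a)\le\epsilon$. The partial derivatives of $\mathcal M$ of order $j\le3$ are $\lambda^{j-1}$ times the joint cumulants of a random signed coordinate vector. Their absolute values therefore sum to at most $C\lambda^{j-1}$.

Fix a smooth $g:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $f=g(\mathcal M/\epsilon)$. Then
\[
\one(|v_a|\le x_a\ \forall a)\le f(v)\le\one(|v_a|\le x_a+2\epsilon\ \forall a).
\]
By the chain rule, the absolute values of the partial derivatives of $f$ of order $j$ sum to at most $CL^{j-1}\epsilon^{-j}$.

Take the two families independent and replace $V^i$ by $Z^i$ one index at a time. At each replacement, expand $f$ to second order around the sum of the other terms. The linear terms have mean zero. The quadratic terms and the remainders bound $|\E f(V)-\E f(Z)|$ by the last two terms in the lemma. Use this bound for $(x_a)$ and for $(x_a-2\epsilon)$, and apply \eqref{eq:naz}.

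If both vectors are Gaussian, write each as a sum of $Q$ i.i.d.\ Gaussian vectors. The third moments sum to $O(Q^{-1/2})$. Let $Q\to\infty$ and take $\epsilon^3=\sqrt L\,|\Cov V-\Cov Z|_\infty$. This is the comparison inequality of \citet{CCK13}.\qed

\subsection{Proof of Proposition~\ref{pr:lin}}

We drop the subscript $z$ where possible. Expanding \eqref{eq:P}, the first entry of $\E\bP_j^t$ is $\gamma^{i,l}_k-\gamma^{i,l}_{k-h}+(\gamma^{i,l}_{-h}-\gamma^{i,l}_h)/2$ at $t$. The second is $\gamma^{i,i}_0-\gamma^{i,i}_h$, and the third is similar. Lemma~\ref{lm:mom}(c) gives $|\gamma_s^{i,l}|\le C\chi^{|s|}$, so $\E\bP_j^t=\bg(t)+O(1/n)$. The Lipschitz conditions show that $\bg$ is Lipschitz and that
\begin{equation}\label{eq:fr}
\|\bP_j-\bP_j^t\|_2+\|X_j-X_j^t\|_2\le C(|t_j-t|+h/n),\qquad j\in[1,n]\setminus J.
\end{equation}
Consequently, for $1\le j\le n$,
\begin{equation}\label{eq:mean}
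|\E\bP_j-\bg(t_j)|\le Ch/n+C\one(j\in J).
\end{equation}

The denominator in \eqref{eq:nw} is $nb_z+O(1)$. So on $\TT$ we can write $\hat\bg(t)=\sum_jW_j(t)\bP_j$, where the $W_j$ are weights of bandwidth $b$ and $\sqrt{nb_z}\,W_j(t)=c_j(t)+O(\nu^{-3/2})$. The moments of $K_t$ of orders $0,1,2$ are $1,0,0$. By \eqref{eq:mean}, a Riemann sum and Taylor's formula,
\[
\E\hat\bg(t)=\int K_t(x)\bg(t+b_zx)\,dx+O(H/\nu)=\bg(t)+O(b^3+H/\nu).
\]
This bias is negligible even after multiplication by $\sqrt\nu$, because $nb^7=o(b)$ and $H\le\sqrt w$. Lemma~\ref{lm:mom}(b) and \eqref{eq:max} now give
\[
e_n:=\max_z\sup_{t\in[0,1]}|\hat\bg_z(t)-\bg_z(t)|=\Op\big((|\B|/b)^{1/q}\nu^{-1/2}\big)=\Op(N\nu^{-1/2}).
\]
The bound extends from $\TT$ to $[0,1]$ because the extrapolation has bounded coefficients and reproduces $\bg$ up to $O(b^3)$.

As $e_n\overset p\to0$, we may work in a region where $F$ has bounded first and second derivatives. Since $\sqrt\nu\,e_n^2$ is negligible, $\sqrt{nb_z}(\hat\rho(t)-\rho(t))$ differs negligibly from
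\[
\sum_j\sqrt{nb_z}\,W_j(t)\nabla F(\bg(t))^\top(\bP_j-\E\bP_j).
\]
First replace the coefficients by $c_j(t^\circ)\nabla F(\bg(t^\circ))$. This changes $O(\nu)$ of them by $O(\nu^{-3/2})$ each. Since $\max_{z,j}|\bP_{z,j}|=\Op(N)$, the sum changes by $\Op(N\nu^{-1/2})$. Next replace $\bg(t^\circ)$ by $\bg(t_j)$. The coefficients change by $O(b\nu^{-1/2})$, so the sum changes by $\Op(Nb)$, by Lemma~\ref{lm:mom}(a) and \eqref{eq:max}. Both errors are uniform and negligible, and the resulting sum is $S_{z,t^\circ}$.

For the residuals, \eqref{eq:euler} gives
\[
\hat X_j-X_j=\{\nabla F(\hat\bg(t_j))-\nabla F(\bg(t_j))\}^\top\bP_j+\nabla F(\bg(t_j))^\top\{\E\bP_j-\bg(t_j)\}.
\]
By \eqref{eq:mean}, the bound \eqref{eq:res} holds with
\[
\varepsilon_n=Ce_n\max_{z,j}|\bP_{z,j}|+Ch/n=\Op\big(N(|\B|/b)^{1/q}\nu^{-1/2}\big).
\]
Then $\sqrt w\,\varepsilon_n=\Op(N^2\sqrt{w/\nu})$ is negligible by \eqref{eq:r1}, and $\sqrt m\,\varepsilon_n$ is negligible by \eqref{eq:r2}.\qed

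\subsection{Proof of Proposition~\ref{pr:var}}

Suppose that a sequence $U$ satisfies \eqref{eq:dep} and $\sup_j\|U_j\|_2\le x$. The geometric mean of the two resulting bounds on $\|U_j-U_j^{(j-s)}\|_2$ is summable in $s$, and gives $\Theta_2(U)\le C\sqrt x$. We apply this to $X^t-X^{t'}$ and, by \eqref{eq:fr}, to $X-X^t$ outside $J$. For $\sum c_j^2\le C$, Lemma~\ref{lm:mom}(a) then yields
\begin{align}
\Big\|\sum_jc_j(X_j^t-X_j^{t'})\Big\|_2&\le C|t-t'|^{1/2},\label{eq:hol}\\
\Big|\Var\sum_jc_jX_j-\Var\sum_jc_jX_j^t\Big|&\le C\sqrt{x+h/n}+C\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.\label{eq:frvar}
\end{align}
In \eqref{eq:frvar} the $c_j$ must vanish unless $1\le j\le n$ and $|t_j-t|\le x$. Write $\varrho_s=\Cov(X_0^t,X_s^t)$.

\medskip\noindent\textbf{Proof of (a).}
The function $\sigma$ is the limit of $\tau$ as the block length tends to infinity with $n$ fixed. So the upper bounds follow from Lemma~\ref{lm:mom}(a), and the H\"older property follows from \eqref{eq:hol}.

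It remains to bound $\tau$ from below, which takes an argument because $m$ may be smaller than $h$. Let $V_i=m^{-1/2}\sum_{j=im+1}^{im+m}X_j^t$. Then
\[
\Cov(V_0,V_i)=\sum_s(1-|s-im|/m)_+\,\varrho_s,\qquad\sigma^2(t)=\sum_{i\in\Z}\Cov(V_0,V_i).
\]
With $D$ as in \eqref{eq:cov}, at most $36$ integers $i$ have $\dist(im,D)<2m$. Each contributes at most $\tau^2(t)$. The others involve only lags $s$ with $\dist(s,D)>m$, and together contribute $O(\chi^{m/2})$. Thus $c\le\sigma^2(t)\le36\tau^2(t)+o(1)$.

\medskip\noindent\textbf{Proof of (b).}
Since $K_t$ is Lipschitz, $\sum_jc_j(t)c_{j+s}(t)=\kappa_{\delta(t)}+O((1+|s|)/\nu)$. Multiply by $\varrho_s$ and sum over $s$. By \eqref{eq:cov}, $\Var\sum_jc_j(t)X_j^t=\kappa_{\delta(t)}\sigma^2(t)+O(h/\nu)$. By \eqref{eq:frvar}, this differs from $\Var S_{z,t}$ by $O(\sqrt b+\sqrt{H/\nu})$. Finally, $\kappa_{\delta(t)}\ge1/(2\Lambda)$ by the Cauchy--Schwarz inequality, since $\int K_t=1$.

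\medskip\noindent\textbf{Proof of (c).}
Define $\Delta_s$ like $\hat\Delta_s$ with $X$ in place of $\hat X$. Then $\|\Delta_s\|_q\le C$ and $\Theta_q(\Delta)\le C\sqrt m$, so $\Theta_{q/2}(\Delta^2)\le C\sqrt m$ by \eqref{eq:prod}. The $\omega_s$ are weights of bandwidth $\eta$. Lemma~\ref{lm:mom}(b) and \eqref{eq:max} give
\[
\max_z\sup_{t\in\TT}\Big|\sum_s\omega_s(t)(\Delta_s^2-\E\Delta_s^2)\Big|=\Op\big((|\B|/\eta)^{2/q}\sqrt{m/(n\eta)}\big).
\]
This is negligible by \eqref{eq:r2}, as $q\ge4$. The same bound holds for the weights $|\omega_s|$. Hence $\sum_s|\omega_s(t)|\Delta_s^2=\Op(1)$ uniformly.

Let $n_s=|J\cap[s,s+m)|$. Since $\sum_sn_s\le m|J|$ and $n_s\le\sqrt{m|J|}$,
\[
\zeta:=\sum_s|\omega_s(t)|\frac{n_s^2}m\le\frac{CH^{3/2}\sqrt m}{n\eta}=C\sqrt{\frac{H^3}n}\sqrt{\frac m{n\eta^2}}
\]
is negligible. If $s\le n-m$ and $\omega_s(t)\ne0$, then \eqref{eq:frvar} gives
\[
|\E\Delta_s^2-\tau^2(t)|\le C\sqrt{\eta+(m+h)/n}+C\sqrt{n_s/m}.
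\]
The last $m$ values of $s$ have total absolute weight $O(m/(n\eta))$. Also $\sum_s|\omega_s(t)|\sqrt{n_s/m}\le C\sqrt\zeta$, because $n_s\le n_s^2$. As $\sum_s\omega_s(t)=1$, it follows that $\sum_s\omega_s(t)\Delta_s^2-\tau^2(t)$ is negligible.

Lastly, \eqref{eq:res} shows that $\sum_s|\omega_s(t)|(\hat\Delta_s-\Delta_s)^2\le C(m\varepsilon_n^2+\zeta)$ is negligible. By the Cauchy--Schwarz inequality, so is $\sum_s\omega_s(t)(\hat\Delta_s^2-\Delta_s^2)$.\qed

\end{document}
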